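# Time Warping Invariant Depths for Point Processes: Impossibility and Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Qi, Chen and Wu proposed five properties for a point process depth, including monotonicity along rays and invariance under time warping. None of their Dirichlet depths has all five. We prove that any depth with all five is zero on all but an exponentially small fraction of Poisson realizations with $k$ events, and we find the sharp rate. Other analytic systems of rays that do not depend on the law fail in the same way. We then introduce the capacity depth, which uses no conditional intensity. Under support and moment conditions that allow history dependence, it is warping invariant, vanishes only at the boundary, has a unique center, and is monotone with respect to law-dependent rays. Our main theorem concerns conditional laws with positive continuous densities, and replaces ray monotonicity by two properties on mixing and pooling trials. The capacity depths are then exactly the minimal depths, and each Dirichlet depth has exactly one extension beyond the Poisson process. We also prove uniform consistency and an interior root-$n$ limit theorem for the sample depth.

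*Keywords:* Point process, Dirichlet depth, Time warping, Capacity, Axiomatic characterization

## 1 Introduction

A statistical depth orders observations from the center of a distribution outward. The idea goes back to Tukey (1975), and since Zuo and Serfling (2000) depths have been judged against lists of desirable properties. Such lists now exist for functional data (Mosler and Polyakova, 2012) and for metric spaces (Louvet and Paindaveine, 2026).

For temporal point processes, Liu and Wu (2017) multiplied a weight for the number of events by a conditional depth for the event times. Qi, Chen and Wu (2019) listed five properties for the conditional depth. The distinctive one is time warping invariance: ranks should not depend on the clock.

Their Dirichlet depth for the homogeneous Poisson process (HPP) is a normalized geometric mean of the inter-event times. They extended it in two ways. The first extension is not warping invariant. The second, based on time rescaling, is invariant, but it requires the conditional intensity and can have several maxima. Zhou, Ma and Wu (2022) recovered the same HPP ranking from a log-ratio density and again extended it by time rescaling. They also observed that the Dirichlet exponents lacked a justification. Shen et al. (2025) treated unbounded windows, without warping invariance. To our knowledge, two questions have remained open. Can a useful depth have all five properties? Is there a principled invariant extension of the Dirichlet depth?

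Two events already show the obstacle. Suppose that the center is $(\theta_1,\theta_2)$ and that $\theta_2<s_1<s_2$. Stretch the clock near $s_1$. The straight ray toward the center then moves $s_2$ almost onto $s_1$, while $s_1$ hardly moves. So $s$ is no deeper than a realization with a tie, which has depth zero.

Theorem 2.1 makes this quantitative. With 20 events, any depth with all five properties is zero on more than 99.7% of HPP realizations. We therefore drop fixed rays, and consider how a depth responds when trials are mixed or pooled. Our main result, Theorem 2.4, shows that two such requirements determine the form of the center, produce the Dirichlet formula as the extreme case, and leave exactly one extension of it.

That extension applies a known functional to the counts that a random trial places between the observed events. The functional is the capacity of a polynomial (Gurvits, 2008), or equivalently the bound of Chernoff (1952). Its entropy dual is classical (Csiszár, 1975), and its relation to halfspace depth is studied by Brazitikos, Giannopoulos and Pafis (2024). What is new here is the resulting point process depth and its characterization.

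Section 2 states the results on population depths, Section 3 treats the sample depth, and Section 4 is a summary. The proofs are in the Supplementary Materials.

## 2 Methods

### 2.1 Notation and Framework

We map the time domain affinely onto $[0,1]$. For $k\ge1$, let $S_k=\{0\le s_1\le\dots\le s_k\le1\}$, with interior $S_k^\circ$. Put $s_0=0$ and $s_{k+1}=1$. The intervals $(s_{j-1},s_j]$ are the *gaps* of $s$. Let $\Gamma$ be the group of $C^1$ bijections of $[0,1]$ with positive derivative. It acts on realizations event by event, and hence on laws.

Let $X$ be a point process with law $P$ and with $|X|$ events. Its *mean clock* is
$$F_P(t)=E|X\cap[0,t]|\,/\,E|X|.$$
We write $P^{*m}$ for the law of the union of $m$ independent copies of $X$.

Let $\mathcal P_\ell$ be the set of laws with exactly $\ell$ events whose events, listed in random order, have a positive continuous density on $[0,1]^\ell$. It contains $\Pi_\ell$, the HPP conditioned on $\ell$ events. The class $\mathcal P=\bigcup_{\ell\ge1}\mathcal P_\ell$ is closed under warping and pooling, and $F_P\in\Gamma$ for $P\in\mathcal P$.

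A conditional depth is a function $D(s;P)\ge0$ of $s\in S_k$ and a reference law $P$. The usual case is $P\in\mathcal P_k$, but we allow $\ell\ne k$.

For $b\in S_k^\circ$, put $c_j=b_j-b_{j-1}$. The Dirichlet depth with center $b$ is
$$\operatorname{Dir}_b(s)=\prod_{j=1}^{k+1}\Big(\frac{s_j-s_{j-1}}{c_j}\Big)^{c_j}.$$
Equal weights $c_j=1/(k+1)$ give the HPP depth of Qi et al.

### 2.2 Desirable Properties

The first five properties are those of Qi et al. We do not prescribe the center.

- **P-1, Continuity and boundary.** $D(\cdot;P)$ is continuous on $S_k$ and zero outside $S_k^\circ$.
- **P-2, Center.** $D(\cdot;P)$ has a unique maximizer $\theta(P)$, where it equals 1.
- **P-3, Monotonicity.** $D(R_t;P)\ge D(s;P)$ for $s\in S_k^\circ$ and $t\in[0,1]$, where $R_t=(1-t)s+t\theta(P)$.
- **P-4, Scale and shift invariance.** This is built into our normalization of the time domain.
- **P-5, Time warping invariance.** $D(\gamma s;\gamma P)=D(s;P)$ for $\gamma\in\Gamma$.

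We add two properties.

- **P-6, Mixing.** $P\mapsto D(s;P)^\ell$ is concave on $\mathcal P_\ell$.
- **P-7, Pooling.** $D(s;P^{*m})\le D(s;P)$ for all $m\ge1$.

Halfspace depth and likelihood depth are concave in the law. P-6 asks the same of a per-event depth once it is raised to the scale of a whole trial. In particular, contaminating a fraction $\varepsilon$ of the trials leaves at least $(1-\varepsilon)^{1/\ell}$ times the original depth. P-7 says that pooling, which concentrates the timing pattern, cannot make a realization more central.

### 2.3 Depths with Fixed Rays

One may replace the segment in P-3 by another path $R_t(s,\theta)$ from $s$ to $\theta$. We call these paths a *fixed ray system* if they depend only on $(s,\theta)$ and have an initial velocity $v(s,\theta)$, each component of which is nonzero on a dense set of pairs.

The density condition holds whenever $v$ is real analytic and $v=\theta-s+o(|\theta-s|)$. Examples are straight lines in log-ratio coordinates and Fisher–Rao geodesics.

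**Theorem 2.1.** *Let $D$ satisfy P-1, P-2 and P-5 on $S_k\times\mathcal P_k$. Put $\pi_k=\Pi_k\{s:D(s;\Pi_k)>0\}$ and $\lambda_\pm=1\pm1/\sqrt2$.*

1. *If P-3 holds, then $D(s;P)=0$ unless $\theta_{i-1}(P)<s_i<\theta_{i+1}(P)$ for all $i$. Moreover,*
$$\pi_k\le\frac{2\,k!}{(k+1)^k}\big(\lambda_+^{k+2}+\lambda_-^{k+2}\big).$$
2. *Some depth with P-1 to P-5 has $\pi_k=k!\,(k+1)^{-k}(\lambda_+^{k+1}-\lambda_-^{k+1})/\sqrt2$. So the best possible order is $\sqrt k\,(\lambda_+/e)^k$, where $\lambda_+/e\approx0.628$.*
3. *If P-3 holds for some fixed ray system, then*
$$\pi_k\le\frac{k!}{(k+1)^k}(2+\sqrt2)(1+\sqrt2)^k=O(0.89^k).$$

The proof is in Part A.

### 2.4 Capacity Depth for General Point Processes

#### 2.4.1 Definition

Let $N(s)\in\mathbb Z^{k+1}$ count the events of $X$ in the gaps of $s$. For $a\in\mathbb R^{k+1}$, put $G_P(s,a)=E\,e^{a\cdot N(s)}$.

**Definition 2.1.** The *capacity depth* with levels $b\in S_k^\circ$ is
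$$C_b(s;P)=\inf\{e^{-c\cdot a}:G_P(s,a)\le1\}.$$

Since $a=0$ is feasible, $0\le C_b\le1$. Computing $C_b$ is a convex program in $k+1$ variables. If $X$ has exactly $\ell$ events, adding a constant to the coordinates of $a$ shows that
$$C_b(s;P)^\ell=\inf_a e^{-\ell c\cdot a}G_P(s,a)=\inf_{c\cdot a=0}G_P(s,a).\tag{2.1}$$
This is the capacity of the generating polynomial of $N(s)$.

The definition also allows a random number of events. We call $P$ *regular* if:

- $P(t\in X)=0$ for every $t$;
- $E\,z^{|X|}<\infty$ for every $z>0$;
- $P(\emptyset\ne X\subset J)>0$ for every nonempty open interval $J\subset[0,1]$.

Every law in $\mathcal P$ is regular. So is every process whose conditional intensity lies between two positive constants. For regular $P$, the clock $F_P$ is continuous and strictly increasing.

#### 2.4.2 Properties

**Theorem 2.2.** *The depth $C_b$ satisfies P-5, P-6 and P-7. For regular $P$, the following also hold.*

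1. *P-1 and P-2 hold with $\theta(P)=F_P^{-1}(b)$, and $C_b>0$ on $S_k^\circ$.*
2. *If $P$ is Poisson, or Poisson conditioned on its number of events, then $C_b(s;P)=\operatorname{Dir}_b(F_P(s))$.*
3. *For $s\in S_k^\circ$,*
$$-\log C_b(s;P)=\min\Big\{\frac{\mathrm{KL}(Q\|P)}{E_Q|X|}:Q\text{ regular},\ \theta(Q)=s\Big\}.\tag{2.2}$$
*The minimum is attained by an exponential tilt $Q_s$ of $P$.*
4. *P-3 holds for the rays $R_t=\theta((1-t)Q_s+tP)$, strictly if $t>0$ and $s\ne\theta(P)$. Hence the center is the only local maximum.*

With equal weights, item 2 is the time-rescaling-based (TS-based) depth of Qi et al. The next result gives a form of time rescaling beyond the Poisson case. It also shows that the depth retains the dependence between events. We call $P\in\mathcal P_\ell$ *smooth* if some warping of it has a $C^\infty$ density on $S_\ell$.

**Theorem 2.3.** *Let $P\in\mathcal P_\ell$.*

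1. *If $P$ is smooth, there is a homeomorphism $\Phi_P$ of $S_k^\circ$ such that*
$$C_b(s;P)=\operatorname{Dir}_b(\Phi_P(s)).$$
*It satisfies $\Phi_{\gamma P}(\gamma s)=\Phi_P(s)$, and it equals $F_P$ for conditioned Poisson laws.*
2. *The equal-weight depths of all realizations, of all cardinalities $k$, determine $P$ within $\mathcal P_\ell$.*

For smooth laws, the contours at levels in $(0,1)$ are therefore topological spheres. The depth increases strictly along the preimages under $\Phi_P$ of segments ending at $b$, and these rays are straight for the HPP. Theorems 2.2 and 2.3 are proved in Parts B and C. Table 1 compares the three extensions.

**Table 1.** Properties of the extensions (T: true, F: false). The first two rows follow Qi et al.

| Depth | P-1 | P-2 | P-3 | P-4 | P-5 | Uses conditional intensity |
|---|---|---|---|---|---|---|
| Mean-centered Dirichlet | T | T | T | T | F | No |
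| TS-based Dirichlet | T | F | F | T | T | Yes |
| Capacity (regular laws) | T | T | Law-dependent rays | T | T | No |

#### 2.4.3 Characterization

**Theorem 2.4.** *Fix $k\ge1$, and let $D$ satisfy P-1, P-2, P-5, P-6 and P-7 on $S_k\times\mathcal P$. Then there is $b\in S_k^\circ$ such that:*

1. *$\theta(P)=F_P^{-1}(b)$ for every $P\in\mathcal P$;*
2. *$D(s;P)\ge C_b(s;P)$ for every $s\in S_k$ and $P\in\mathcal P$;*
3. *if $D(\cdot;\Pi_\ell)$ is a Dirichlet depth for some $\ell$, then $D=C_b$ on all of $S_k\times\mathcal P_\ell$.*

The proof is in Part D. Each $C_b$ satisfies the hypotheses, and different $b$ give different centers. So the capacity depths are exactly the minimal depths with these properties, that is, those whose trimmed regions cannot be made smaller.

Items 1 and 2 assume no formula for the HPP. They derive $\operatorname{Dir}_b$, including its exponents, as the smallest possible HPP depth with center $b$. Item 3, with $\ell=k$, says that the HPP definition of Qi et al. then determines the conditional depth for every law in $\mathcal P_k$.

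The exponent in P-6 is critical. If it is replaced by $\beta\ell$ with $\beta>1$, the theorem applied to $D^\beta$ gives $D\ge C_b^{1/\beta}$. In that case no Dirichlet depth has an extension.

#### 2.4.4 Illustration

The simpler invariant depth $\operatorname{Dir}_b(F_P(s))$ sees only the mean clock, and it violates P-6. Take equal weights, and let $P$ be an equal mixture of two Poisson laws conditioned on $k$ events. Let $s$ be the center of the first.

As the second law concentrates in one gap of $s$, the simpler depth of $s$ tends to $\frac12(k+2)^{1/(k+1)}$, which is about $0.58$ for $k=20$. In contrast, $C_b(s;P)\ge2^{-1/k}>0.96$. The capacity depth recognizes a pattern that is central for half of the trials.

## 3 Asymptotic Theory

Let $P_n$ be the empirical law of $n$ independent trials from $P$. The sample depth $C_b(s;P_n)$ uses the trials of all cardinalities, with no smoothing or resampling.

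As in Qi et al., the full depth has a factor $w(|s|)^r$, where $r>0$ and $w(k)=P(|X|=k)/\max_jP(|X|=j)$. Let $w_n$ be its empirical version. Fix levels $b$ for each $k$, and give the empty realization conditional depth 1.

**Theorem 3.1.** *Let $P$ be regular.*

1. *Almost surely, with the supremum taken over realizations of all cardinalities,*
$$\sup_s\big|w_n(|s|)^rC_b(s;P_n)-w(|s|)^rC_b(s;P)\big|\to0.$$
2. *Uniformly on each compact $A\subset S_k^\circ$,*
$$\sqrt n\,\log\frac{C_b(s;P_n)}{C_b(s;P)}=\frac{\sqrt n}{E_{Q_s}|X|}\int\frac{dQ_s}{dP}\,d(P_n-P)+o_P(1).$$
*The right side converges weakly in $\ell^\infty(A)$ to a centered Gaussian process.*

The proof is in Part E.

## 4 Summary

The five properties of Qi et al. are compatible only for depths that vanish on nearly all long Poisson realizations. When fixed rays are replaced by the mixing and pooling properties, the Dirichlet depth emerges as the extreme case, and the capacity depth is its only extension.

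The characterization covers conditional laws with positive continuous densities. For random cardinalities we have proved the properties of the depth, but not its uniqueness. We do not know whether the depth on $S_k$ alone determines a law in $\mathcal P_k$. The variance in Theorem 3.1 can be large when trials contain many events, and performance on spike train data remains to be studied.

## Supplementary Materials

### Part A. Proof of Theorem 2.1

Write $\theta=\theta(P)$. By P-1, P-2 and P-5, $\theta\in S_k^\circ$ and $\theta(\gamma P)=\gamma\theta$. Call $s\in S_k^\circ$ *generic* if it shares no coordinate value with $\theta$. Note that two finite lists in $(0,1)$ with the same order pattern, ties included, are matched by some $\gamma\in\Gamma$.

**Lemma A.** *Assume P-3 for a fixed ray system. Let $s$ be generic, and suppose that $v_i(s',\theta')>0$ for some pair with the same order pattern as $(s,\theta)$. Let $x\in(s_i,1]$ be such that $(s_i,x)$ contains no coordinate of $s$ or $\theta$. Then replacing $s_i$ by $x$ does not decrease $D(\cdot;P)$. The mirror statement holds if $v_i(s',\theta')<0$.*

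*Proof.* For small $t>0$, the point $y'=R_t(s',\theta')$ is close to $s'$ and has $y_i'>s_i'$. Put $y_i=x-2\varepsilon$, and put $y_j=s_j+\varepsilon\operatorname{sign}(y_j'-s_j')$ for $j\ne i$. For small $\varepsilon$, the lists $(s,y,\theta)$ and $(s',y',\theta')$ have the same order pattern. Let $\gamma$ map the first to the second. Then
$$D(s;P)=D(s';\gamma P)\le D(y';\gamma P)=D(y;P).$$
Let $\varepsilon\to0$. ∎

**Item 1.** Here $v=\theta-s$. Suppose that $s$ is generic and $s_i>\theta_{i+1}$. Regard $D$ as a function of its $(i+1)$st coordinate on $[s_i,s_{i+1}]$. By Lemma A it is nonincreasing between coordinates of $\theta$, and hence throughout by continuity. It is zero at the left end, so $D(s;P)=0$. The case $s_i<\theta_{i-1}$ is symmetric, and continuity covers nongeneric points.

For the bound, take $P=\Pi_k$. Put $t_j=(k+1)\theta_j$ and $g_j=t_j-t_{j-1}$. Let $V(g)$ be the volume of the set of increasing $x\in\mathbb R^k$ with $t_{j-1}<x_j<t_{j+1}$ for all $j$. Then $\pi_k\le k!\,(k+1)^{-k}V(g)$.

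Set $n=k+2$ and $g_n=1$, and extend the nodes by $t_{j+n}=t_j+n$. Let $W(g)$ be the $n$-dimensional volume of the increasing sequences with $x_{j+n}=x_j+n$ and $t_{j-1}<x_j<t_{j+1}$. Placing $x_{k+1}$ and $x_{k+2}$ in the added gap shows that $W(g)\ge V(g)/2$.

The constraints are linear in $(x,g)$, and marginals of log-concave functions are log-concave (Prékopa, 1973). So $W$ is log-concave on $\{g>0:\sum g_j=n\}$. It is also invariant under cyclic shifts. Averaging over the shifts gives $W(g)\le W(1,\dots,1)$.

For unit gaps, record whether each $x_j$ lies left or right of $t_j$. A gap containing 0, 1 or 2 points contributes volume $1$, $1$ or $1/2$. With the states ordered as (left, right),
$$W(1,\dots,1)=\operatorname{tr}T^{k+2},\qquad V(1,\dots,1)=(T^{k+1})_{12},\qquad T=\begin{pmatrix}1&1\\1/2&1\end{pmatrix}.$$
The eigenvalues of $T$ are $\lambda_\pm$, which gives the bound.

**Item 2.** With $u=F_P(s)$ and $b_j=j/(k+1)$, define
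$$D(s;P)=\prod_{j=1}^{k+1}(k+1)\big[\min(u_j,b_j)-\max(u_{j-1},b_{j-1})\big]_+.$$
P-1 and P-5 are immediate. Each factor is at most 1, and all factors equal 1 exactly when $u=b$. No factor decreases when a coordinate moves toward the corresponding coordinate of the center. Thus P-2 and P-3 hold. For $\Pi_k$, the scaled positivity set has volume $(T^{k+1})_{12}=(\lambda_+^{k+1}-\lambda_-^{k+1})/\sqrt2$.

**Item 3.** Suppose that three consecutive events $s_{i-1},s_i,s_{i+1}$ of a generic $s$ lie in one gap of $\theta$. The pairs with the order pattern of $(s,\theta)$ form an open set, so one of them has $v_i\ne0$. Lemma A moves $s_i$ onto a neighbor, and so $D(s;P)=0$.

Hence $\pi_k$ is at most $k!\,(k+1)^{-k}$ times the coefficient of $z^k$ in $\prod_{j=1}^{k+1}(1+g_jz+g_j^2z^2/2)$. The function $1+y+y^2/2$ is log-concave for $y\ge0$, and the $g_j$ average to 1. So this coefficient is at most $z^{-k}(1+z+z^2/2)^{k+1}$ for every $z>0$. Take $z=\sqrt2$. ∎

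### Part B. Proof of Theorem 2.2

Warping preserves $N(s)$, which gives P-5. Formula (2.1) is an infimum of linear functions of $P$, which gives P-6. Since $G_{P^{*m}}=G_P^m$, P-7 holds with equality.

Now let $P$ be regular, and write $G=G_P$ and $h=-\log C_b$. By dominated convergence, $G$ is jointly continuous, and it is smooth in $a$.

**The optimal tilt.** Let $A\subset S_k^\circ$ be compact. Choose finitely many open intervals $J$ such that every gap of every $s\in A$ contains one of them. Let $\kappa>0$ be the least of the probabilities $P(\emptyset\ne X\subset J)$.

If $G(s,a)\le1$ and $a_j\ge0$, then $\kappa e^{a_j}\le1$. So the feasible $a$ with $c\cdot a\ge0$ lie in a bounded box that does not depend on $s\in A$. Therefore $h(s)=\max\{c\cdot a:G(s,a)\le1\}$ is finite and attained.

By the support condition, $G$ is strictly convex in $a$ and strictly increasing in each $a_j$. The maximizer $a(s)$ is thus unique, and the Lagrange conditions are
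$$G(s,a(s))=1,\qquad\nabla_aG(s,a(s))=\mu(s)\,c,\qquad\mu(s)>0.\tag{B.1}$$
Define $dQ_s=e^{a(s)\cdot N(s)}dP$. This is a regular law, and (B.1) gives
$$E_{Q_s}|X|=\mu(s),\qquad F_{Q_s}(s)=b,\qquad\mathrm{KL}(Q_s\|P)=\mu(s)h(s).$$
For any regular $Q$ with $F_Q(s)=b$, Jensen's inequality gives
$$h(s)\,E_Q|X|=E_Q[a(s)\cdot N(s)]\le\mathrm{KL}(Q\|P)+\log G(s,a(s))=\mathrm{KL}(Q\|P).\tag{B.2}$$

**Items 1 and 3.** If $F_P(s)=b$, then (B.2) with $Q=P$ gives $h(s)=0$. Conversely, if $h(s)=0$, then $a(s)=0$ by uniqueness, so $F_P(s)=b$. This identifies the center, and (2.2) follows.

Let $s^n\to s\in S_k^\circ$. Every limit point of the bounded sequence $a(s^n)$ is feasible at $s$. For each $\delta>0$, the vector $a(s)-\delta\mathbf 1$ is eventually feasible at $s^n$. So every limit point is optimal, and $a(s^n)\to a(s)$. This proves continuity on $S_k^\circ$.

Suppose that gap $j$ of $s$ is empty. Take $a_j=M>0$ and all other coordinates equal to $-1$. Then $G(s,a)=Ee^{-|X|}<1$, so
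$$C_b\le e^{1-c_jM}\quad\text{on a neighborhood of }s.\tag{B.3}$$
Since $M$ is arbitrary, P-1 follows.

**Item 2.** Let $p_j$ be the gap lengths of $F_P(s)$. In both cases the constraint reads $\sum_jp_je^{a_j}\le1$. For interior $s$, the optimum is $e^{a_j}=c_j/p_j$.

**Item 4.** The path $R_t$ is continuous and runs from $s$ to $\theta(P)$. By (2.2) and convexity of relative entropy,
$$h(R_t)\le\frac{(1-t)\mu(s)}{(1-t)\mu(s)+tE|X|}\,h(s).\qquad∎$$

### Part C. Proof of Theorem 2.3

**Item 1.** We use the deformation method of Moser (1965). Let $\tilde P$ be the image of $P$ under $F_P$. It is unchanged when $P$ is warped.

If a law has a smooth density on $S_\ell$, then the probability of each value of $N(s)$ is smooth in $s$, as one sees by rescaling each gap to unit length. In particular, its mean clock is smooth. So $\tilde P$ has a smooth positive density.

Put $P_t=(1-t)\tilde P+t\Pi_\ell$ and $h_t=-\log C_b(\cdot;P_t)$. Every $P_t$ has the identity clock and center $b$. The Hessian of $G_{P_t}$ in $a$ is positive definite. By the implicit function theorem, the minimizer in (2.1) on $\{c\cdot a=0\}$ is smooth in $(t,s)\in[0,1]\times S_k^\circ$, and so is $h_t(s)$.

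Let $p_t$ be the symmetric density of $P_t$, and let $f$ equal $a_j$ on gap $j$. Then
$$\frac{\partial G_{P_t}}{\partial s_i}=\ell\,(e^{a_i}-e^{a_{i+1}})\int p_t(s_i,x_2,\dots,x_\ell)\prod_{l=2}^{\ell}e^{f(x_l)}\,dx.$$
The integral is positive. By the envelope theorem, $\nabla h_t(s)=0$ forces the minimizer to have equal coordinates. It is then zero, so $s=b$.

Next take $a_j=y\,1\{j\le i\}$. The count in $[0,s_i]$ lies in $[0,\ell]$ and has mean $\ell s_i$, so Hoeffding's lemma gives $\log G_{P_t}\le y\ell s_i+y^2\ell^2/8$. Optimizing over $y$ in (2.1) yields $h_t(s)\ge2(s_i-b_i)^2/\ell$ for every $i$. The Hessian of $h_t$ at $b$ is therefore positive definite, uniformly in $t$.

Define
$$V_t=-\frac{(\partial_th_t)\,\nabla h_t}{|\nabla h_t|^2},\qquad V_t(b)=0.$$
Let $\rho=|s-b|$. Since $h_t(b)=0$ and $\nabla h_t(b)=0$ for all $t$, near $b$ we have $\partial_th_t=O(\rho^2)$, $\nabla\partial_th_t=O(\rho)$ and $|\nabla h_t|\asymp\rho$. Thus $V_t=O(\rho)$ and its derivative is bounded near $b$. So $V_t$ is locally Lipschitz on $S_k^\circ$, uniformly in $t$.

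Along a trajectory of $V_t$, the value of $h_t$ is constant. Also $P_t\le B\,\Pi_\ell$ for some $B$, so $C_b(\cdot;P_t)\le B^{1/\ell}\operatorname{Dir}_b$. Each trajectory therefore stays in a compact subset of $S_k^\circ$, and the flow exists on $[0,1]$ in both directions.

The time-one map $\Psi$ is a homeomorphism with $h_1\circ\Psi=h_0$. Set $\Phi_P=\Psi\circ F_P$. Since $\Psi$ depends only on $\tilde P$, the stated invariance holds. For a Poisson law, $V_t=0$.

**Item 2.** For bounded measurable $f$, put
$$\psi(f)=\frac1\ell\log E\exp\sum_{x\in X}f(x),\qquad dQ^f=\exp\Big(\sum_{x\in X}f(x)-\ell\psi(f)\Big)dP.$$
Then $\mathrm{KL}(Q^f\|P)/\ell=\int f\,dF_{Q^f}-\psi(f)$. We claim that, for continuous $f$,
$$\psi(f)=\lim_{\delta\to0}\ \sup\Big\{\log C_b(s;P)+\frac1{k+1}\sum_{j=1}^{k+1}f(s_j)\Big\}.$$
The supremum is over all $k$ and all $s\in S_k^\circ$ whose gaps have length at most $\delta$.

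The inequality "$\ge$" follows from (2.1) with $a_j=f(s_j)$ and the uniform continuity of $f$. For "$\le$", take $s=F_{Q^f}^{-1}(b)$ and apply (2.2) with $Q=Q^f$. As $k\to\infty$, the gaps shrink to zero and the average of the $f(s_j)$ tends to $\int f\,dF_{Q^f}$.

The depth thus determines the Laplace functional of $P$, and hence $P$. ∎

### Part D. Proof of Theorem 2.4

Suppose that $P,Q\in\mathcal P_n$ have densities $p\ge\beta q$. For $0<\beta'<\beta$, the function $(p-\beta'q)/(1-\beta')$ is the density of a law in $\mathcal P_n$. Applying P-6 and letting $\beta'\uparrow\beta$ gives
$$D(s;P)\ge\beta^{1/n}D(s;Q).\tag{D.1}$$

**Step 1: the levels $b$.** For $x\in[0,1]^n$, let $\delta(x)=\max_i|x_{(i)}-i/n|$, where $x_{(i)}$ are the order statistics. Put $A_n=\{\delta\le2n^{-1/4}\}$. Let $U_n\in\mathcal P_n$ have density $u_n$ proportional to
$$e^{-n^2}+\min\{1,(2-n^{1/4}\delta(x))_+\}.$$
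Under $\Pi_n$ we have $\delta=O_P(n^{-1/2})$. So for large $n$ the normalizing constant is at least $1/2$, and
$$u_n\le4\ \text{ everywhere},\qquad u_n\le2e^{-n^2}\ \text{ outside }A_n.\tag{D.2}$$
By compactness, $\theta(U_n)$ converges to some $b\in S_k$ along a subsequence of $n=1!,2!,3!,\dots$. Every $\ell$ divides all late terms of this subsequence.

**Step 2: pooled densities.** Let $Q\in\mathcal P_\ell$ have density $q$ and the identity clock. Let $q_m$ be the density of $Q^{*m}$, and put $n=m\ell$. We claim that
$$\liminf_{m\to\infty}\frac1m\log\inf_{A_n}q_m\ge0.\tag{D.3}$$

Fix $\varepsilon>0$. Cut $[0,1]$ into $K$ equal cells, so that $\log q$ varies by at most $\varepsilon$ on each product of cells. The function $q_m$ is the symmetrization of a product of $m$ copies of $q$. So $\log q_m$ varies by at most $\varepsilon m$ among points with the same cell counts. These points form a set of volume at most 1. If $x$ has cell counts $\nu$, it follows that
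$$q_m(x)\ge e^{-\varepsilon m}\,Q^{*m}(\text{cell counts}=\nu).$$

Uniformly over $x\in A_n$, each entry of $\nu$ is $n/K+o(n)$. Fix $\eta\in(0,1)$ and put $m'=\lfloor(1-\eta)m\rfloor$. By the law of large numbers, with probability tending to 1 the first $m'$ trials put at most $(1-\eta/2)n/K$ events in every cell.

On that event, for large $m$, the counts still needed to reach $\nu$ are nonnegative integers with sum $(m-m')\ell$. Split them into $m-m'$ count vectors, each with total $\ell$. Every such vector has $Q$-probability at least $\kappa=K^{-\ell}\min q$. The left side of (D.3) is therefore at least $-\varepsilon+\eta\log\kappa$. Let $\eta\to0$, and then $\varepsilon\to0$.

**Step 3: the lower bound.** Let $P\in\mathcal P_\ell$ have density $p$, and let $f$ be continuous. With $\psi$ and $Q=Q^f$ as in Part C, we claim that
$$D(F_Q^{-1}(b);P)\ge\exp\Big(\psi(f)-\int f\,dF_Q\Big).\tag{D.4}$$
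Denote the right side by $\beta$. It equals $e^{-\mathrm{KL}(Q\|P)/\ell}$, so $\beta\le1$. By P-5 we may warp by $F_Q$, and so assume that $Q$ has the identity clock.

The density of $P^{*m}$ is
$$p_m(x)=q_m(x)\exp\Big(n\psi(f)-\sum_{i=1}^nf(x_i)\Big).$$
Uniformly on $A_n$, the sum is $n\int_0^1f+o(n)$. By (D.3), $p_m\ge\beta^ne^{-o(n)}$ on $A_n$. Outside $A_n$, we have $p_m\ge(\min p)^m\ge u_n$ for large $n$. Together with (D.2), this gives $p_m\ge\beta^ne^{-o(n)}u_n$ everywhere.

By P-7, (D.1) and P-2,
$$D(\theta(U_n);P)\ge D(\theta(U_n);P^{*m})\ge\beta e^{-o(1)}.$$
Passing to the limit along the subsequence, by P-1, proves (D.4).

Taking $f=0$ gives $D(F_P^{-1}(b);P)\ge1$. This proves item 1, and P-1 shows that $b\in S_k^\circ$.

Now fix $s\in S_k^\circ$, and let $f_s$ equal $a_j(s)$ on gap $j$. By (B.1),
$$\psi(f_s)=0,\qquad Q^{f_s}=Q_s,\qquad F_{Q_s}^{-1}(b)=s,\qquad\int f_s\,dF_{Q_s}=-\log C_b(s;P).$$
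Approximate $f_s$ almost everywhere by uniformly bounded continuous functions. The tilted densities converge in $L^1$, so their clocks converge uniformly. Their quantiles converge because $F_{Q_s}$ is strictly increasing. Dominated convergence, P-1 and (D.4) now give $D(s;P)\ge C_b(s;P)$. Both depths vanish on the boundary, so item 2 follows.

**Step 4: the upper bound.** The idea is that a concave function touching a differentiable one from above shares its tangent, as in Benveniste and Scheinkman (1979).

Suppose that $D(\cdot;\Pi_\ell)$ is a Dirichlet depth. By item 1 it is $\operatorname{Dir}_b$. By P-5, $D=C_b$ for every warping of $\Pi_\ell$.

Fix $s\in S_k^\circ$, $P\in\mathcal P_\ell$ and $a^*\in H=\{a:c\cdot a=0\}$. Choose a warping $\Pi$ of $\Pi_\ell$ whose clock gives gap $j$ of $s$ a mass proportional to $c_je^{-a_j^*}$. Then
$$G_\Pi(s,a)\propto\Big(\sum_jc_je^{a_j-a_j^*}\Big)^\ell.$$
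On $H$, this function tends to infinity with $|a|$ and has its unique minimum at $a^*$. By (2.1), the minimum value is $g=D(s;\Pi)^\ell$.

Choose $B\ge1$ with $P\le B\,\Pi$. For $0<\varepsilon<1/B$, the law $R=(\Pi-\varepsilon P)/(1-\varepsilon)$ belongs to $\mathcal P_\ell$. Let $a^\varepsilon$ minimize $G_R(s,\cdot)$ on $H$. By P-6 and item 2,
$$g\ \ge\ \varepsilon D(s;P)^\ell+(1-\varepsilon)C_b(s;R)^\ell\ =\ \varepsilon D(s;P)^\ell+G_\Pi(s,a^\varepsilon)-\varepsilon G_P(s,a^\varepsilon).$$
Since $G_\Pi(s,a^\varepsilon)\ge g$, we obtain $D(s;P)^\ell\le G_P(s,a^\varepsilon)$. The same display gives $(1-\varepsilon B)G_\Pi(s,a^\varepsilon)\le g$, so $a^\varepsilon\to a^*$ as $\varepsilon\to0$.

Hence $D(s;P)^\ell\le G_P(s,a^*)$ for every $a^*\in H$. By (2.1), $D(s;P)\le C_b(s;P)$, which proves item 3. ∎

### Part E. Proof of Theorem 3.1

Fix $k$ and $M$, and consider the functions $e^{a\cdot N(s)}$ with $s\in S_k$ and $|a|_\infty\le M$. Cut $[0,1]$ into $\lceil1/\delta\rceil$ cells of equal $F_P$-mass. Suppose that $s_i$ and $s_i'$ share a cell for each $i$, and that $|a-a'|_\infty\le\delta$. Then
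$$|e^{a\cdot N(s)}-e^{a'\cdot N(s')}|\le e^{M|X|}\big(\delta|X|+1\{X\text{ meets one of these }k\text{ cells}\}\big).$$
The event has probability at most $k\delta E|X|$, so the right side has $L^2(P)$ norm $O(\delta^{1/4})$. The class therefore has polynomial bracketing numbers, and it is Glivenko–Cantelli and Donsker (van der Vaart, 1998, Theorems 19.4 and 19.5). Write $G_n=G_{P_n}$ and $\Delta_n=G_n-G$.

**Item 1.** Fix a compact $A\subset S_k^\circ$. Almost surely, the finitely many probabilities used in Part B eventually have empirical values of at least $\kappa/2$. For $s\in A$, the empirical maximizers $a_n(s)$ then lie in a fixed box. They satisfy (B.1) for $G_n$, with multipliers $\mu_n(s)$.

The limit point argument of Part B gives $a_n(s^n)\to a(s)$ whenever $s^n\to s$ in $A$. Also $\mu_n(s^n)\to\mu(s)$, because convergence of differentiable convex functions to a differentiable limit implies locally uniform convergence of their gradients. So $a_n$, $\mu_n$ and the sample depth converge uniformly on $A$.

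The bound (B.3) comes from a strict inequality for $G$. It therefore eventually holds for $P_n$ as well, on a fixed neighborhood. A finite cover of the boundary gives uniform convergence on $S_k$.

Finally, $w_n\to w$ uniformly, $w(k)\to0$ as $k\to\infty$, and all the depths lie in $[0,1]$. This proves item 1.

**Item 2.** The log ratio equals $c\cdot(a(s)-a_n(s))$. The tangent inequalities for $G$ at $a(s)$ and for $G_n$ at $a_n(s)$ give
$$\frac{\Delta_n(s,a_n(s))}{\mu(s)}\ \le\ \log\frac{C_b(s;P_n)}{C_b(s;P)}\ \le\ \frac{\Delta_n(s,a(s))}{\mu_n(s)}.$$
By asymptotic equicontinuity and the uniform convergence of $a_n$ and $\mu_n$, both bounds equal $\Delta_n(s,a(s))/\mu(s)+o_P(n^{-1/2})$ uniformly on $A$. This is the stated expansion, and the Donsker property gives the Gaussian limit. ∎
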